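# A Short Proof of Cost Recovery and Control Identifiability in LQG MFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lambrecht and Laurière showed that the optimal control and consistent cost parameters of a Linear-Quadratic-Gaussian (LQG) Mean Field Game (MFG) can be recovered from exact mean-covariance trajectories. They assume known dynamics with an invertible control matrix, initial means forming a basis, a rank condition on the covariances, and a rank condition on the derivative of the feedback gain. We give a shorter, self-contained proof of this result, including the correctness of their semidefinite program. The equilibrium splits into two ordinary regulators, whose gains can be read from the observations. Once the gains are fixed, the Riccati equations are linear in the costs. Under the remaining assumptions, the argument also recovers the control and all consistent costs without the second rank condition, using a different program for the costs.

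## 1 Introduction

Mean field games [2, 3] model equilibria among many small agents. In the inverse problem, one observes the population and asks which controls and costs explain its motion.

Lambrecht and Laurière [1] studied this problem for LQG games with known dynamics, an invertible control matrix, and exactly observed means and covariances. Their main result [1, §4.3] has three parts:

1. A semidefinite program built from five auxiliary matrices has a unique solution, and this solution yields costs with the same equilibria as the true costs.
2. The five matrices are identifiable if the initial means form a basis and two rank conditions hold.
3. Under the same assumptions, the optimal control is identifiable for every initialization.

Their proof treats the mean as the solution of a forward-backward boundary value problem. It applies a solvability theorem for such problems twice, each time with an auxiliary Riccati equation and a determinant condition. It also needs a lemma on the invertibility of the map from initial to terminal means, and a separate identification of the interaction costs. Part 3 is deduced from all of this.

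We avoid these steps with one change of variable, which splits the equilibrium into two regulators with a common control cost. Part 3 becomes an explicit formula that involves no costs (Theorem 1). Parts 1 and 2 both follow from one linear identity (Theorem 2). The second rank condition is used only in part 2. Without it, but with the other assumptions in force, we still recover the control and the full set of consistent costs (Theorems 1 and 3).

The tools are standard. Riccati decoupling of the mean equations appears in [4, 5], and a description by two Riccati equations appears for mean field control in [6]. Linearity in the costs for a fixed gain underlies much of inverse linear-quadratic control [7, 8, 9] and its extension to games [12]. The closest single-agent works are Cao, Li, Zou and Hu [10], who use the same rewriting of the Riccati equation, and Yu and Ni [11], who recover a closed-loop matrix from independent trajectories and describe equivalent costs by a kernel. From [1] we keep the inversion of the covariance equation, the normalized Riccati equation and its differentiation, and the minimum-norm argument. Our contribution is to reduce the mean field inverse problem to these facts. No result of [1] is assumed.

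Section 2 states the problem, and Section 3 proves two lemmas. Section 4 derives the main results, Section 5 gives two examples on the rank conditions, and Section 6 concludes.

## 2 Background and problem setting

**Notation.** We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the real symmetric, positive semidefinite and positive definite $n\times n$ matrices. The transpose of $M$ is $M^\top$, and $\operatorname{Vec}(M)$ stacks its columns. Norms are Euclidean or Frobenius norms. The horizon $T>0$ is fixed.

### 2.1 Dynamics and equilibrium

We use the model of [1]. The set $\Gamma_1$ consists of the dynamics parameters $\gamma_1=(A,B,\sigma)\in(\mathbb R^{n\times n})^3$ with $B$ invertible. The cost parameters are

$$\gamma_2=(R,Q,Q_T,\bar Q,\bar Q_T)\in\Gamma_2=\mathbb S^n_{++}\times(\mathbb S^n_+)^4 ,$$

and we set $\gamma=(\gamma_1,\gamma_2)\in\Gamma=\Gamma_1\times\Gamma_2$. An agent follows $dX=(AX+B\alpha)\,dt+\sigma\,dW$ with $X(0)\sim\mathcal N(\bar x_0,\Sigma_0)$. Given the population mean $\bar x$, the agent minimizes

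$$\mathbb E\Big[\int_0^T\big(X^\top QX+\alpha^\top R\alpha+X^\top\bar Q\bar x\big)dt+X(T)^\top Q_TX(T)+X(T)^\top\bar Q_T\bar x(T)\Big].$$

Put

$$S=BR^{-1}B^\top,\qquad N=(B^\top)^{-1}R,\qquad \tilde\eta=N^{-1}\eta$$

for any matrix or vector $\eta$. Note that $N$ is linear in $R$ and that $SN=B$.

As in [1], a **Nash equilibrium** is defined as the pair $(\bar x,\Sigma)$ in a solution of

$$\dot P+PA+A^\top P-PSP+Q=0,\qquad P(T)=Q_T, \tag{1}$$

$$\dot\Sigma=(A-SP)\Sigma+\Sigma(A-SP)^\top+\sigma\sigma^\top,\qquad \Sigma(0)=\Sigma_0, \tag{2}$$

$$\dot{\bar x}=(A-SP)\bar x-Sr,\qquad \bar x(0)=\bar x_0, \tag{3}$$

$$-\dot r=(A^\top-PS)r+\tfrac12\bar Q\bar x,\qquad r(T)=\tfrac12\bar Q_T\bar x(T). \tag{4}$$

The corresponding control is $\alpha=-\tilde PX-\tilde r$. On $\mathbb R^n\times\mathbb S^n_{++}$ we define the **trajectory mapping** $\psi_\gamma(\bar x_0,\Sigma_0)=(\bar x,\Sigma)$ and the **control mapping** $\varphi_\gamma(\bar x_0,\Sigma_0)=(\tilde r,\tilde P)$. Lemma 1 shows that both are well defined.

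### 2.2 Objectives

Fix initializations $\mathcal I=\{(\bar x_0^i,\Sigma_0^i)\}_{i=1}^k$. The **data** are $\gamma_1$ and the trajectories $(\bar x^i,\Sigma^i)=\psi_\gamma(\bar x_0^i,\Sigma_0^i)$. A quantity is **identifiable** over $\hat\Gamma\subset\Gamma$ if it is a function of the data as $\gamma$ ranges over $\hat\Gamma$. The three questions of [1] are:

- **(Q1)** Is the control *locally identifiable*, meaning that the restriction of $\varphi_\gamma$ to $\mathcal I$ is identifiable?
- **(Q2)** Is it *globally identifiable*, meaning that the whole mapping $\varphi_\gamma$ is identifiable?
- **(Q3)** Can one construct $\gamma_2'\in\Gamma_2$ that is *consistent* with $\gamma_2$, meaning that $\psi_{(\gamma_1,\gamma_2')}=\psi_\gamma$?

**Definition 1.**

- The family $\mathcal I$ is **spanning** if $k\ge n$ and $\bar x_0^1,\dots,\bar x_0^n$ form a basis of $\mathbb R^n$.
- $\hat\Gamma_1(\mathcal I)$ is the set of $\gamma$ such that, for each $t\in[0,T]$, the linear map $H\mapsto\big(H\Sigma^i(t)+\Sigma^i(t)H^\top\big)_{i=1}^k$ is injective on $\mathbb R^{n\times n}$.
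- $\hat\Gamma_2$ is the set of $\gamma$ such that the columns of the matrices $\dot{\tilde P}(t)$, $t\in[0,T]$, together span $\mathbb R^n$.

The last two items are the rank conditions of [1], restated without forming block matrices.

## 3 Existence, uniqueness and injectivity

### 3.1 The equilibrium as two regulators

Define two pairs of running and terminal weights:

$$(C_1,F_1)=(Q,Q_T),\qquad (C_2,F_2)=\big(Q+\tfrac12\bar Q,\;Q_T+\tfrac12\bar Q_T\big). \tag{5}$$

These are positive semidefinite. Hence, for $j=1,2$, the classical Riccati problem

$$\dot P_j+P_jA+A^\top P_j-P_jSP_j+C_j=0,\qquad P_j(T)=F_j \tag{6}$$

has exactly one $\mathbb R^{n\times n}$-valued solution on $[0,T]$, and it is smooth (see the Appendix). We call $L_j=N^{-1}P_j$ the **gains** of $\gamma$.

**Lemma 1.** *For every $\gamma\in\Gamma$ and every initialization, (1)–(4) has a unique solution. It is determined by $\bar x(0)=\bar x_0$, $\Sigma(0)=\Sigma_0$ and*

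$$\begin{aligned}
\tilde P&=L_1, &\qquad \dot\Sigma&=(A-BL_1)\Sigma+\Sigma(A-BL_1)^\top+\sigma\sigma^\top,\\
\tilde r&=(L_2-L_1)\bar x, & \dot{\bar x}&=(A-BL_2)\bar x .
\end{aligned} \tag{7}$$

*In particular, $\gamma_1$ and the gains determine $\psi_\gamma$ and $\varphi_\gamma$.*

*Proof.* Equation (1) says that $P=P_1$, and (2) is then a linear initial value problem. By subtraction in (6), the matrix $\Delta=P_2-P_1$ satisfies

$$\dot\Delta+\Delta(A-SP_2)+(A^\top-P_1S)\Delta+\tfrac12\bar Q=0,\qquad \Delta(T)=\tfrac12\bar Q_T .$$

The change of variable $r=\Delta\bar x+e$ therefore turns (3)–(4) into the equivalent system

$$\dot{\bar x}=(A-SP_2)\bar x-Se,\quad \bar x(0)=\bar x_0,\qquad -\dot e=(A^\top-P_2S)e,\quad e(T)=0 .$$

The only solution of the second equation is $e=0$. Since $SP_j=BL_j$, this gives (7). ∎

### 3.2 Costs with the same gains

Fix $\gamma\in\Gamma$ with gains $L_1,L_2$, and put

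$$D_j=\dot L_j+L_jA-L_jBL_j .$$

A prime marks an object formed from another tuple $\gamma_2'$ and the same $\gamma_1$. Let $\mathcal V$ be the set of $\gamma_2'\in(\mathbb S^n)^5$ such that

$$N'D_j(t)+A^\top N'L_j(t)+C_j'=0,\qquad N'L_j(T)=F_j'\qquad (j=1,2,\ \ 0\le t\le T). \tag{8}$$

It is a linear subspace, because $N'$, $C_j'$ and $F_j'$ are linear in $\gamma_2'$.

**Lemma 2.** *A tuple $\gamma_2'\in\Gamma_2$ has gains $L_1,L_2$ if and only if $\gamma_2'\in\mathcal V$. In that case it is consistent with $\gamma_2$.*

*Proof.* By uniqueness, $L_j'=L_j$ holds exactly when $N'L_j$ solves the primed problem (6). Since $S'N'=B$, substituting $N'L_j$ into that problem gives (8). Consistency follows from Lemma 1. ∎

## 4 Main results

### 4.1 High-level description

By (7), the covariances reveal $L_1$ and the means reveal $L_2$. This answers (Q1) and (Q2). The two gains also supply the coefficients of the linear system (8), and any admissible solution of that system answers (Q3). We will see that the program of [1] selects one such solution.

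### 4.2 Local and global identifiability of controls

**Theorem 1.** *The optimal control is locally identifiable over $\hat\Gamma_1(\mathcal I)$. If $\mathcal I$ is spanning, then both gains are identifiable and the optimal control is globally identifiable over $\hat\Gamma_1(\mathcal I)$.*

*Proof.* By (7), at each time the matrix $H=BL_1$ solves

$$H\Sigma^i+\Sigma^iH^\top=A\Sigma^i+\Sigma^iA^\top+\sigma\sigma^\top-\dot\Sigma^i,\qquad i=1,\dots,k. \tag{9}$$

The solution is unique because $\gamma\in\hat\Gamma_1(\mathcal I)$. So the data determine $\tilde P=L_1$, and (3) gives $\tilde r^i=B^{-1}\big((A-BL_1)\bar x^i-\dot{\bar x}^i\big)$.

Now let $\mathcal I$ be spanning and put $\mathfrak X=(\bar x^1|\cdots|\bar x^n)$. By (7), $\dot{\mathfrak X}=(A-BL_2)\mathfrak X$. Since $\mathfrak X(0)$ is invertible, $\mathfrak X$ is a fundamental matrix of this linear equation, and so it is invertible at all times. Hence, for every $(\bar x_0,\Sigma_0)$,

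$$L_2=B^{-1}\big(A-\dot{\mathfrak X}\mathfrak X^{-1}\big),\qquad \varphi_\gamma(\bar x_0,\Sigma_0)=\big((L_2-L_1)\,\mathfrak X\,\mathfrak X(0)^{-1}\bar x_0,\;L_1\big). \tag{10}$$

Both right-hand sides are determined by the data. ∎

### 4.3 Consistent cost parameters

We first state the program of [1]. Let $\mathcal Q$ range over $Q,Q_T,\bar Q,\bar Q_T$. The five auxiliary matrices are $\mathcal A=N^{-1}A^\top N$ and the four matrices $\tilde{\mathcal Q}$. With $N'=(B^\top)^{-1}R'$ as before, set

$$\mathcal U=\big\{R'\in\mathbb S^n:\ N'\mathcal A=A^\top N'\ \text{ and }\ N'\tilde{\mathcal Q}\in\mathbb S^n\text{ for each }\mathcal Q\big\}.$$

For a basis $G_1,\dots,G_d$ of $\mathcal U$ and $\epsilon>0$, the program is

$$\min_{a\in\mathbb R^d}\|a\|^2\quad\text{subject to}\quad R'=\sum_{l=1}^d a_lG_l,\quad R'\succeq\epsilon I,\quad N'\tilde{\mathcal Q}\succeq0\ \text{ for each }\mathcal Q. \tag{11}$$

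**Remark 1.** In [1], the space $\operatorname{Vec}(\mathcal U)$ is written as the common kernel of

$$I_{n^2}-\mathcal T_n,\qquad \mathcal A^\top\otimes I-I\otimes B^\top A^\top(B^\top)^{-1},\qquad (\tilde{\mathcal Q}B)^\top\otimes I-I\otimes(\tilde{\mathcal Q}B)^\top ,$$

where $\mathcal T_n\operatorname{Vec}(M)=\operatorname{Vec}(M^\top)$. The first kernel expresses the symmetry of $R'$. For symmetric $R'$, the other matrices send $\operatorname{Vec}(R')$ to the vectorizations of $B^\top(N'\mathcal A-A^\top N')$ and $B^\top\big(N'\tilde{\mathcal Q}-(N'\tilde{\mathcal Q})^\top\big)B$. So the two descriptions agree.

**Theorem 2** (Lambrecht and Laurière [1, §4.3]).

*(a) For every $\gamma\in\Gamma$, the program (11) has a unique solution. For this solution, and indeed for every feasible point, the tuple*

$$\gamma_2'=\big(R',\,N'\tilde Q,\,N'\tilde Q_T,\,N'\tilde{\bar Q},\,N'\tilde{\bar Q}_T\big)$$

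*belongs to $\Gamma_2$ and is consistent with $\gamma_2$.*

*(b) If $\mathcal I$ is spanning, then $\mathcal A,\tilde Q,\tilde Q_T,\tilde{\bar Q},\tilde{\bar Q}_T$ are identifiable over $\hat\Gamma_1(\mathcal I)\cap\hat\Gamma_2$.*

*Proof.* Multiplying (6) on the left by $N^{-1}$ gives

$$D_j+\mathcal AL_j+\tilde C_j=0,\qquad L_j(T)=\tilde F_j\qquad (j=1,2). \tag{12}$$

(a) The matrix $R'=\lambda R$ lies in $\mathcal U$ and has $N'\tilde{\mathcal Q}=\lambda\mathcal Q$, so it is feasible for large $\lambda$. The feasible set is thus nonempty, closed and convex, and has a unique point of least norm.

At any feasible point, the constraints give $\gamma_2'\in\Gamma_2$ and $N'\mathcal A=A^\top N'$. By (5), we also have $C_j'=N'\tilde C_j$ and $F_j'=N'\tilde F_j$. Multiplying (12) on the left by $N'$ therefore gives (8), and Lemma 2 applies.

(b) By Theorem 1, the data determine $L_j$, and hence $D_j$. Differentiating (12) gives $\mathcal A\dot L_1=-\dot D_1$. This determines $\mathcal A$, because the columns of the matrices $\dot L_1(t)$ span $\mathbb R^n$. Then (12) gives $\tilde C_j$ and $\tilde F_j$, and (5) gives

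$$\tilde Q=\tilde C_1,\qquad \tilde Q_T=\tilde F_1,\qquad \tilde{\bar Q}=2(\tilde C_2-\tilde C_1),\qquad \tilde{\bar Q}_T=2(\tilde F_2-\tilde F_1).\qquad ∎$$

Theorems 1 and 2 prove all three parts of the main result of [1]. Working with (8) directly removes the need for $\mathcal A$, and with it the condition $\gamma\in\hat\Gamma_2$.

**Theorem 3.** *Let $\mathcal I$ be spanning and $\gamma\in\hat\Gamma_1(\mathcal I)$. Then the data determine $\mathcal V$, and the tuples consistent with $\gamma_2$ are exactly the elements of $\mathcal V\cap\Gamma_2$. For every $\epsilon>0$, the program*

$$\min_{\gamma_2'\in\mathcal V}\|\gamma_2'\|^2\quad\text{subject to}\quad R'\succeq\epsilon I,\quad Q',Q_T',\bar Q',\bar Q_T'\succeq0 \tag{13}$$

*has a unique solution, which is consistent with $\gamma_2$.*

*Proof.* Theorem 1 gives the gains, and hence $\mathcal V$. Elements of $\mathcal V\cap\Gamma_2$ are consistent by Lemma 2. Conversely, a consistent tuple produces the same data. By (9) and (10) it has the same gains, so it lies in $\mathcal V$ by Lemma 2. Finally, the feasible set of (13) is a closed convex subset of $\mathcal V\cap\Gamma_2$ containing $\lambda\gamma_2$ for large $\lambda$, so it has a unique point of least norm. ∎

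**Remark 2.** The constraint $\gamma_2'\in\mathcal V$ amounts to finitely many linear equations. Indeed, $\mathcal V$ is the null space of the positive semidefinite quadratic form

$$\gamma_2'\mapsto\sum_{j=1}^2\Big(\|N'L_j(T)-F_j'\|^2+\int_0^T\|N'D_j+A^\top N'L_j+C_j'\|^2\,dt\Big)$$

on $(\mathbb S^n)^5$. Its coefficients involve no second derivative of a gain.

## 5 Examples

In both examples $n=k=2$, $B=I$, and the initial means are the standard basis vectors. The gains are constant, and one checks them by substituting $P_j=RL_j$ into (6).

**Example 1 (Theorem 3 applies where $\mathcal A$ is not identifiable).** Let $A=\operatorname{diag}(0,-1)$ and $\sigma\sigma^\top=\operatorname{diag}(2,4)$. Take $\gamma_2=(R,\,Q,\,R,\,4R+2Q,\,2R)$ with either

$$R=I,\quad Q=\begin{pmatrix}1&0\\0&3\end{pmatrix}\qquad\text{or}\qquad R=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad Q=\begin{pmatrix}2&2\\2&6\end{pmatrix}.$$

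Both choices satisfy $Q=R-RA-AR$ and have gains $L_1=I$, $L_2=2I$. They are therefore consistent with each other, and neither game lies in $\hat\Gamma_2$.

The initial covariances $I$ and $\operatorname{diag}(2,1)$ evolve into $I$ and $\operatorname{diag}(1+e^{-2t},1)$. A matrix $H$ in the kernel of the map in Definition 1 is skew-symmetric and commutes with the second covariance, so $H=0$. Both games thus lie in $\hat\Gamma_1(\mathcal I)$, and Theorems 1 and 3 apply. Yet their matrices $\mathcal A=R^{-1}AR$ differ, so the data do not determine the inputs of (11).

**Example 2 (the covariance condition cannot simply be omitted).** Let $A=0$, $\sigma\sigma^\top=\operatorname{diag}(2,8)$, and let both initial covariances be $I$. Take either

$$R=I,\quad L=\begin{pmatrix}1&0\\0&4\end{pmatrix}\qquad\text{or}\qquad R=\begin{pmatrix}3&-2\\-2&3\end{pmatrix},\quad L=\begin{pmatrix}1&1\\-1&4\end{pmatrix}.$$

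In each case $RL$ is symmetric, so $R^{1/2}LR^{-1/2}$ is symmetric. Its eigenvalues are $1,4$ or $(5\pm\sqrt5)/2$, all in $[0,4]$. Hence

$$\gamma_2=\big(R,\;RL^2,\;RL,\;2R(16I-L^2),\;2R(4I-L)\big)\in\Gamma_2 ,$$

with gains $L_1=L$ and $L_2=4I$. Since $L+L^\top=\sigma\sigma^\top$, both games produce $\Sigma^i(t)=I$ and $\bar x^i(t)=e^{-4t}\bar x_0^i$. Their data coincide, but their controls differ.

## 6 Conclusion

The equilibrium of the game in [1] is described by two regulator gains, and the admissible costs with given gains are cut out by linear equations. These two facts give the main result of [1]. For spanning initial means, they also show that the covariance rank condition alone suffices to recover the control and all consistent costs. As in [1], the results require exact observations, known dynamics and an invertible matrix $B$.

## References

1. G. Lambrecht and M. Laurière, *Inverse problems for costs and controls in LQG MFGs via mean field trajectories*, arXiv:2606.09302, 2026.
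2. J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007), 229–260.
3. M. Huang, R. P. Malhamé and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006), 221–252.
4. A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung, *Linear-quadratic mean field games*, J. Optim. Theory Appl. 169 (2016), 496–529.
5. R. Carmona, F. Delarue and A. Lachapelle, *Control of McKean–Vlasov dynamics versus mean field games*, arXiv:1210.5771, 2012.
6. J. Yong, *A linear-quadratic optimal control problem for mean-field stochastic differential equations*, arXiv:1110.1564, 2011.
7. A. Jameson and E. Kreindler, *Inverse problem of linear optimal control*, SIAM J. Control 11 (1973), 1–19.
8. S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.
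9. Y. Li, Y. Yao and X. Hu, *Continuous-time inverse quadratic optimal control problem*, arXiv:1811.00129, 2018.
10. Y. Cao, Y. Li, Z. Zou and X. Hu, *Inverse continuous-time linear quadratic regulator: from control cost matrix to entire cost reconstruction*, arXiv:2510.04083, 2025.
11. M. Yu and Y.-H. Ni, *Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics*, arXiv:2608.11932, 2026.
12. J. Inga, E. Bischoff, T. L. Molloy, M. Flad and S. Hohmann, *Solution sets for inverse non-cooperative linear-quadratic differential games*, IEEE Control Syst. Lett. 3 (2019), 871–876.
13. H. Abou-Kandil, G. Freiling, V. Ionescu and G. Jank, *Matrix Riccati Equations in Control and Systems Theory*, Birkhäuser, 2003.

## Appendix: The Riccati equation

We used one classical fact [13, Theorem 4.1.6], which [1] also uses. The standard proof is included for completeness.

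**Proposition.** *Let $A\in\mathbb R^{n\times n}$ and $S,C,F\in\mathbb S^n_+$. The problem*

$$\dot P+PA+A^\top P-PSP+C=0,\qquad P(T)=F$$

*has a unique solution in $C^1([0,T],\mathbb R^{n\times n})$. This solution is smooth and takes values in $\mathbb S^n_+$.*

*Proof.* The vector field is polynomial, so there is a unique maximal solution backward from $T$, and it is smooth. It is symmetric, since its transpose solves the same problem.

Suppose that a symmetric $Y$ satisfies $\dot Y+YU+U^\top Y\preceq0$ and $Y(T)\succeq0$, with $U$ continuous. Then $z^\top Yz$ is nonincreasing along every solution of $\dot z=Uz$, so $Y(t)\succeq0$ for $t\le T$.

Apply this first to $Y=P$ with $U=A-\frac12SP$. Then apply it to $Y=P^\circ-P$ with $U=A$, where $P^\circ$ solves the linear problem obtained by setting $S=0$. We obtain $0\preceq P\preceq P^\circ$, which excludes blow-up on $[0,T]$. ∎
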